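# A Short Proof of Bitran's Efficiency Test for Linear Multiple Objective Problems with Interval Coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Bitran gave a criterion for an extreme point of a linear multiple objective program to be efficient for all objective coefficients in given intervals, together with an implicit enumeration algorithm that decides the criterion. We prove both results, degenerate bases included, by one application of an elementary inequality. The observation behind the proof is that the nodes along a suitable path of the enumeration tree only differ in how they write one fixed direction as a difference of two nonnegative vectors. The same argument tests the edges at a non-degenerate efficient extreme point. We also give a counterexample to the simplified edge test in Bitran's 1979 report.

## 1. Introduction

Let $F=\{x\in R^n: Ax=b,\ x\ge 0\}$, where $A$ is an $m$ by $n$ matrix of rank $m$. For vectors, $y\ge z$ is meant componentwise, and $y\gneq z$ means $y\ge z$ and $y\ne z$. A point $x^\circ\in F$ is *efficient* for a $p$ by $n$ matrix $C$ if no $x\in F$ satisfies $C(x-x^\circ)\gneq 0$. Given real $p$ by $n$ matrices $L\le U$, put $\Phi=\{C: L\le C\le U\}$ and consider the family of problems

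$$(P):\qquad \mathrm{Max}\{Cx: x\in F\},\quad C\in\Phi .$$

Let $EF$ be the set of points efficient for every $C\in\Phi$. These are now usually called necessarily efficient. Let $M$ be the finite set of matrices whose $k$th column is $L_{\cdot k}$ or $U_{\cdot k}$, for each $k$.

The main result of Bitran [1] has two parts. First, an extreme point lies outside $EF$ exactly when a reduced cost system is solvable for some $C\in M$ with non-basic columns at their upper bounds. Second, a branch and bound algorithm that solves only linear programs decides whether this happens. The proof in [1] runs through Propositions 2.2, 4.1 and 4.3, Corollaries 2.3, 4.2 and 4.4, and a lemma of Evans and Steuer [2]. It makes three separate comparisons: a matrix of $\Phi$ is replaced by one of $M$, its non-basic columns are raised, and its basic columns are bounded by "ideal matrices". The degenerate case is stated without proof.

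Later work is surveyed by Oliveira and Antunes [7]. Hladík gave a sufficient condition and a necessary condition that allow degeneracy [4], and proved that the test is co-NP-hard even at a non-degenerate basic solution [5]. The shortest earlier route to the criterion that we know combines the tangent cone with a description of interval inequalities by absolute values, going back to Gerlach [3], and then decomposes by orthants. See [4] and, for one objective, section 2 of [6]. That route leaves the bounds used by the algorithm to a further argument.

The proof below makes a single comparison, directly between an arbitrary $C\in\Phi$ and a node of the tree. At interior nodes this justifies fathoming, and at leaves it gives the criterion. No outside result is used. The ingredients are known: choosing bounds by the signs of a direction is Bitran's idea [1], feasible directions are used as in [2], and inequality (2.1) is standard in interval analysis (see Rohn and Kreslová [8] and the proof of Proposition 4 in [6]). Our contribution is to write Bitran's subproblems in the form (3.2), which makes the intermediate results unnecessary. The simplification concerns the two parts together. For the criterion alone, the route through absolute values is comparably short.

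Section 2 contains the inequality. Section 3 proves the main theorem and then treats edges. Section 4 concludes.

We write $C_{k\cdot}$ for a row and $C_{\cdot k}$ for a column. The positive part, negative part and absolute value of a vector $d$ are $d^+$, $d^-$ and $|d|$, so that $d=d^+-d^-$. The vector $e$ is a row of ones. Statement numbers in [1] refer to the technical report.

## 2. Properties of (P)

**Proposition 2.1:** If $C\in\Phi$ and $u,v\ge0$, then

$$Uu-Lv\ \ge\ C(u-v).\tag{2.1}$$

Proof: The difference is $(U-C)u+(C-L)v\ge 0$. ∎

Although we shall not need it, the reduction from $\Phi$ to $M$ at arbitrary points of $F$ (Proposition 2.2 and Corollary 2.3 of [1]) is the special case $u=d^+$, $v=d^-$. Indeed, $Ud^+-Ld^-=C'd$ for some $C'\in M$, so $Cd\gneq0$ implies $C'd\gneq0$.

## 3. The General Linear Case

Let $x^\circ$ be an extreme point of $F$, possibly degenerate, and let $B$ be any basis representing it. Number the variables so that $A=(B,A^N)$, let $N=\{m+1,\dots,n\}$, and partition $x=(x^B,x^N)$ and $C=(C_B,C_N)$ accordingly. Put

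$$\bar A=B^{-1}A^N,\qquad D=\begin{bmatrix}-\bar A\\ I\end{bmatrix},\qquad T=\{\mu\ge0: D_{k\cdot}\,\mu\ge 0\text{ whenever }x^\circ_k=0\}.$$

The columns of $\bar A$ and $D$, and the components of $\mu$, are indexed by $N$. We have $AD=0$, and $Ad=0$ implies $d=Dd^N$. The matrix $CD=C_N-C_B\bar A$ contains the reduced costs. If $x^\circ$ is non-degenerate, $T$ is the nonnegative orthant. Otherwise its extra constraints are those prescribed in [1] for degenerate bases.

### Implicit Enumeration Algorithm

We recall the algorithm of [1]. A *node* is a zero-one word $t=(t_1,\dots,t_h)$ with $0\le h\le m$. The root is the empty word, the leaves are the words of length $m$, and children are formed by appending a digit. Node $t$ carries the linear program

$$\max\{es:\ s=R^t\mu,\ s\ge0,\ \mu\in T\},\qquad R^t_{\cdot j}=U_{\cdot j}-\sum_{k=1}^m c^{kj}\bar A_{kj}\quad (j\in N).$$

Here $c^{kj}=U_{\cdot k}$ if $k\le h$ and $t_k=1$, or if $k>h$ and $\bar A_{kj}<0$. In all other cases $c^{kj}=L_{\cdot k}$.

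Call $t$ *live* if its program has a feasible solution of positive value, that is, if $R^t\mu\gneq0$ for some $\mu\in T$. Starting at the root, the algorithm branches at live nodes and fathoms the others. It answers "not efficient" if it reaches a live leaf, and "efficient" otherwise. Thus it solves at most $2^{m+1}-1$ linear programs, and answers "not efficient" exactly when some path from the root to a leaf consists of live nodes.

In $R^t$, each entry $D_{kj}$ is multiplied by either $U_{\cdot k}$ or $L_{\cdot k}$. Sorting the entries accordingly, define $X^t$ and $Y^t$ row by row, for $k=1,\dots,n$, by

$$(X^t_{k\cdot},\,Y^t_{k\cdot})=\begin{cases}(D_{k\cdot},\ 0)&\text{if }k\le h,\ t_k=1,\\ (0,\ -D_{k\cdot})&\text{if }k\le h,\ t_k=0,\\ (D_{k\cdot}^+,\ D_{k\cdot}^-)&\text{if }k>h.\end{cases}\tag{3.1}$$

Then

$$D=X^t-Y^t,\qquad R^t=UX^t-LY^t.\tag{3.2}$$

**Theorem 3.1** (Bitran): For any extreme point $x^\circ$ of $F$ and any basis representing it, the following are equivalent.

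a) $x^\circ\notin EF$.

b) $CD\mu\gneq0$ for some $\mu\in T$ and some $C\in\Phi$.

c) The algorithm answers "not efficient".

d) $CD\mu\gneq0$ for some $\mu\in T$ and some $C\in M$ with $C_N=U_N$.

Proof: a) ⇒ b). Let $C(x-x^\circ)\gneq0$ with $x\in F$ and $C\in\Phi$, and take $\mu=x^N\ge0$. Then $D\mu=x-x^\circ$, which is nonnegative wherever $x^\circ$ vanishes. Hence $\mu\in T$.

b) ⇒ c). Follow the path with $t_k=1$ if $D_{k\cdot}\mu\ge0$ and $t_k=0$ otherwise, $k=1,\dots,m$. At each node $t$ of this path, $X^t\mu$ and $Y^t\mu$ are nonnegative: in rows $k\le h$ by the choice of $t_k$, and in rows $k>h$ because $\mu\ge0$. By (3.2) and (2.1),

$$R^t\mu=U(X^t\mu)-L(Y^t\mu)\ \ge\ CD\mu\ \gneq\ 0 .$$

So the whole path is live.

c) ⇒ d). At a leaf $t$, $c^{kj}$ does not depend on $j$. Hence $R^t=CD$ for some $C\in M$ with $C_N=U_N$, and a live leaf gives d).

d) ⇒ a). Since $AD=0$ and $\mu\in T$, the point $x=x^\circ+\varepsilon D\mu$ lies in $F$ for small $\varepsilon>0$. It satisfies $C(x-x^\circ)\gneq0$. ∎

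The theorem contains the statements of [1] in full. The condition "$CD\mu\gneq0$ for some $\mu\in T$ and $C\in M$" lies between d) and b), so it is also equivalent to a). This is Proposition 4.1 of [1] with its extension to degenerate bases. The test problem

$$P(x^\circ):\qquad \max\{es: s=CD\mu,\ s\ge0,\ \mu\in T,\ C\in M\}$$

is homogeneous in $(\mu,s)$. Its value is therefore $0$ if $x^\circ\in EF$ and $+\infty$ otherwise, and by d) it is unchanged by fixing $C_N=U_N$. This is Corollary 4.2. The step b) ⇒ c) contains Corollary 4.4, and a) ⇔ c) is the correctness of the algorithm.

We now turn to the edges at $x^\circ$. Fix $j\in N$, let $r^j=F\cap\{x^\circ+\theta D_{\cdot j}:\theta\ge0\}$, and let $D'$ be $D$ with column $j$ negated. By "the algorithm for $D'$" we mean the same algorithm with $R^t$ built from $D'$ by (3.1) and (3.2).

**Proposition 3.2:** If $x^\circ\in EF$ is a non-degenerate extreme point, the following are equivalent.

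a) $r^j\not\subseteq EF$.

b) $CD\nu\gneq0$ for some $C\in\Phi$ and some $\nu$ with $\nu_i\ge0$ for all $i\in N\setminus\{j\}$.

c) The algorithm for $D'$ answers "not efficient".

d) Condition b) holds with $C\in M$.

Proof: a) ⇒ b). If $C(x-y)\gneq0$ with $x\in F$ and $y\in r^j$, take $\nu=(x-y)^N$. Then $D\nu=x-y$, and $\nu_i=x_i\ge0$ for $i\ne j$.

b) ⇒ c). Since $x^\circ\in EF$ and $T$ is the nonnegative orthant, Theorem 3.1 forces $\nu_j<0$. Hence $D\nu=D'\mu$ with $\mu=|\nu|\in T$, and the step b) ⇒ c) of the theorem applies word for word to $D'$.

c) ⇒ d). At a leaf, $R^t=CD'$, where $C\in M$ has its basic columns chosen by $t$, column $j$ taken from $L$, and its other non-basic columns taken from $U$. If $R^t\mu\gneq0$ with $\mu\ge0$, negate $\mu_j$ to obtain $\nu$.

d) ⇒ a). For small $\theta>0$, the point $y=x^\circ+\theta D_{\cdot j}$ lies in $r^j$, and its components $1,\dots,m$ and $j$ are positive. Hence $x=y+\varepsilon D\nu\in F$ for small $\varepsilon>0$, and $C(x-y)\gneq0$. ∎

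The equivalence of a) and d) is Proposition 4.5 of [1]. Part c) takes the place of Corollary 4.6 of the report, which is incorrect as printed. That corollary asserts that $r^j\subseteq EF$ exactly when a problem $Q(x^\circ,j)$, maximizing $es$ with variables $\mu,w^+,w^-,s\ge0$, has value zero. However, substitution in its constraint shows that

$$\mu=0,\qquad w^+=w^-=1,\qquad s=(U-L)\,|D_{\cdot j}|$$

is always feasible. For example, take

$$F=\{x\in R^2: x_1+x_2=1,\ x\ge0\},\qquad L=\begin{bmatrix}1&0\\0&1\end{bmatrix},\qquad U=\begin{bmatrix}2&0\\0&1\end{bmatrix},$$

with $x^\circ=(1,0)$ and $j=2$. Every move within $F$ lowers one objective, so $EF=F=r^2$. Yet the solution above has $es=1$.

## 4. Conclusions and Topics for Further Research

Bitran's reduction to finitely many matrices, his choice of non-basic columns and his bounds are all instances of (2.1). One application of that inequality therefore proves the criterion and the algorithm together.

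At an interior node, the proof only needs a splitting $D=X^t-Y^t$ such that $X^t\mu$ and $Y^t\mu$ are nonnegative for every $\mu\in T$ whose path passes through $t$. Any such splitting gives a valid fathoming rule. It would be of interest to know whether splittings other than (3.1) reduce the size of the tree enough to repay the cost of finding them.
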